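# When Exact Critics Increase Variance in Stochastic Computation Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Baselines and critics in a stochastic computation graph are chosen one node at a time, each to reduce the variance of one term of the gradient estimator. We ask on which graphs these choices, with exact value functions, can make the whole estimator much worse than REINFORCE. With the largest conditioning sets, the worst-case loss equals the *width* of the graph, up to constants. With the smallest Markov conditioning sets, it is governed by the *standard examples* of order theory. In a hereditary class of graphs, the loss on $n$ nodes is $\Theta(n)$ if the class contains all standard examples, and $n^{o(1)}$ otherwise. In the planar and bounded-treewidth cases, it is bounded exactly when the standard examples are. The main tool is an extension of Doob's maximal inequality to conditioning sets that are not nested.

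## 1 Introduction

Weber et al. (2019) extended value functions, baselines and critics from reinforcement learning to arbitrary stochastic computation graphs (SCGs). In a general graph, each node has many valid conditioning sets, and their Appendix B gives two guidelines for choosing among them. A critic should average out as many variables as possible, by Rao–Blackwellization. A baseline should condition on as many variables as its critic allows.

Both guidelines concern a single term of the estimator. When nodes share parameters, the terms are correlated, and improving each term need not improve the sum. Zhao et al. (2026) recently showed, for sequential conditioning, that an exact action-value control variate can be far from optimal and can remove none of the variance of REINFORCE.

Here we ask a structural question: *on which graphs can exact critics do serious harm, and how much?* Each guideline turns out to lose a factor linear in the number of nodes on some graphs, and the responsible feature of the graph is different in the two cases. An intermediate choice of conditioning sets is safe on every graph.

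Section 2 defines the loss factor. Section 3 states the main results, and Section 4 gives the maximal inequality behind them. Section 5 relates them to existing estimators, and Section 6 works through the basic bad example.

**Notation.** We write $V$ for the set of $n$ stochastic nodes, and $u\prec v$ if $u\ne v$ and there is a directed path from $u$ to $v$. Let $\mathrm{An}(v)=\{u\in V:u\prec v\}$. A set is *ancestral* if it contains $\mathrm{An}(v)$ whenever it contains $v$. The variance of a vector is the trace of its covariance. Logarithms are natural, and $\Lambda=\sqrt{\log n\,\log\log n}$. Statements involving $\Lambda$ assume $n\ge16$.

*Proofs are collected in the appendix.*

## 2 Gradient estimation with exact critics

### 2.1 Models

A *model* on $(V,\prec)$ consists of finite-valued variables $X_v\sim p_\theta(\cdot\mid X_{\mathrm{An}(v)})$ and a total cost $L(X)$ with $|L|\le1$. The kernels are differentiable in $\theta$, with supports that do not depend on $\theta$.

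A discrete SCG takes this form once its deterministic nodes are substituted and its cost is rescaled. Conversely, a model can be realized on any graph with this order and a terminal cost, by letting each node pass on the values of its parents. We omit any direct dependence of $L$ on $\theta$, which adds the same pathwise term to every estimator.

Let $s_v=\frac{d}{d\theta}\log p_\theta(X_v\mid X_{\mathrm{An}(v)})$. The scores are orthogonal, so the Fisher information is

$$I=\mathbb E\Big|\sum_v s_v\Big|^2=\sum_v\mathbb E|s_v|^2 .$$

The REINFORCE estimator $G_0=L\sum_v s_v$ satisfies $\mathbb E|G_0|^2\le I$, with equality for win-or-lose costs $L=\pm1$.

### 2.2 Conditioning schemes

**Definition 1 (Scheme).** A *scheme* assigns to each node $v$ an ancestral baseline set $B_v$ with $\mathrm{An}(v)\subseteq B_v$ and $v\notin B_v$. The critic set is $C_v=B_v\cup\{v\}$. The advantage and the estimator are

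$$A_v=\mathbb E[L\mid X_{C_v}]-\mathbb E[L\mid X_{B_v}],\qquad G=\sum_v s_vA_v .$$

This estimator is unbiased (Weber et al., 2019, Theorem 2). Costs that are not downstream of $v$ cancel in $A_v$, so using the cost-to-go changes nothing. We use ancestral sets because a Markov set, the kind used for bootstrapping, has the same value function as its ancestral closure.

Three schemes are of particular interest.

- **Minimal:** $B_v=\mathrm{An}(v)$. This averages out as much as possible.
- **Maximal:** $B_v$ contains every node except $v$ and its descendants. This is the largest valid baseline set.
- **Sequential:** $B_v$ contains the nodes preceding $v$ in a fixed topological order.

**Definition 2 (Inflation factor).** The *inflation factor* of a scheme is $\kappa=\sup \mathbb E|G|^2/I$, over all models on $(V,\prec)$ with $I>0$.

Since $\mathbb E|G|^2$ is convex in $L$, the supremum may be restricted to $L=\pm1$. So $\kappa$ is exactly the worst ratio of second moments between $G$ and REINFORCE on win-or-lose problems.

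It also measures variance. Because $|\mathbb EG|^2=|\mathbb EG_0|^2\le I$, the supremum of $\mathrm{Var}(G)/I$ lies in $[\kappa-1,\kappa]$, whereas $\mathrm{Var}(G_0)\le I$ always.

Every scheme has $1\le\kappa\le4n$. For the lower bound, let one node be a fair sign equal to both its score and the cost. The upper bound follows from $|A_v|\le2$.

## 3 Variance of the full estimator

### 3.1 Largest conditioning sets

The *width* $w$ is the largest number of nodes that are pairwise incomparable under $\prec$.

**Theorem 1.** *On every graph,*

$$\frac{w+1}{4}\le\kappa_{\max}\le16w,\qquad \kappa_{\mathrm{seq}}\le16 .$$

The sequential bound is a form of the classical martingale paraproduct estimate, and we include it as the point of comparison. In the lower-bound example, exact baselines halve the second moment of every term. They also give all nonzero terms the same sign, which destroys the cancellation among the scores.

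### 3.2 Smallest conditioning sets

Width does not explain the behavior of the minimal scheme. The relevant object comes from the dimension theory of partial orders (Dushnik & Miller, 1941).

**Definition 3 (Standard example).** A *standard example* of order $m\ge2$ consists of $2m$ nodes $t_1,\dots,t_m,v_1,\dots,v_m$ whose only relations are $t_j\prec v_i$ for $i\ne j$. The *standard example number* $k$ is the largest such $m$, or $1$ if there is none. The *dimension* $d$ is the least number of topological orders whose intersection is $\prec$.

In a standard example, each of $m$ decisions is downstream of all but one of $m$ sources of randomness, and each misses a different one.

**Theorem 2.** *On every graph,*

$$\frac{k+1}{16}\ \le\ \kappa_{\min}\ \le\ \min\Big\{(2+2^d)^2,\ \exp\big(45\,k!\,\sqrt{\log n\log\log n}\big)\Big\}.$$

Dimension can be arbitrarily large while $k$ stays bounded, so the first upper bound does not identify the obstruction. The second does, although it is only of asymptotic use.

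**Corollary 1 (Dichotomy).** *Consider a class of orders closed under taking induced suborders. If it contains every standard example, the largest $\kappa_{\min}$ among its members with at most $n$ nodes is $\Theta(n)$. Otherwise it is $n^{o(1)}$.*

In particular, no such class has an intermediate growth rate like $\sqrt n$.

For two large classes, the dependence on $n$ disappears. The *cover graph* of $\prec$ is its transitive reduction, viewed as an undirected graph. Blake et al. (2025) proved that $d\le64k^6(k+3)^2+12$ when the cover graph is planar. Joret et al. (2023) proved that $d$ is bounded by a function of $k$ and the treewidth of the cover graph. Combining these results with Theorem 2 gives the following.

**Corollary 2.** *On any class whose cover graphs are planar, or have bounded treewidth, $\kappa_{\min}$ is bounded if and only if $k$ is bounded.*

The linear lower bound in Theorem 2 cannot be matched on every graph.

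**Property 1.** *For every $k\ge2$, some graph with standard example number $k$ has $\kappa_{\min}\ge(9/8)^k$.*

## 4 A maximal inequality for value functions

The upper bounds come from controlling all baselines at once. Let $(U_t)_{t\in T}$ be independent uniform variables, and write $P_Wf=\mathbb E[f\mid U_W]$. For a family $\mathcal W$ of subsets of $T$, let $D(\mathcal W)$ be the best constant in

$$\Big\|\max_{W\in\mathcal W}|P_Wf|\Big\|_2\le D(\mathcal W)\,\|f\|_2 .$$

For nested sets, Doob's inequality gives $D\le2$.

**Lemma 1.** *Fix a scheme and a set $\Gamma\subseteq V$. Let $D=D(\{B_v:v\in\Gamma\})$. Let $\omega$ be the largest size of a subset of $\Gamma$ in which $u\in B_v$ for all distinct $u,v$. Then*

$$\mathbb E\Big|\sum_{v\in\Gamma}s_vA_v\Big|^2\le\omega\,(2+D)^2\sum_{v\in\Gamma}\mathbb E|s_v|^2 .$$

**Definition 4 (Co-matching).** A *co-matching* of size $m$ in $\mathcal W$ consists of elements $t_1,\dots,t_m$ and sets $W_1,\dots,W_m\in\mathcal W$ such that $t_j\in W_i$ exactly when $i\ne j$.

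**Theorem 3.** *Suppose $|T|\le n$, $|\mathcal W|\le n$, and $\mathcal W$ has no co-matching of size $k+1$, where $k\ge1$. Then $D(\mathcal W)^2\le\exp(41\,k!\,\Lambda)$.*

The multiparameter inequality of Cairoli (1970) handles intersections of a few nested families. Theorem 3 assumes no such representation. Its proof splits $f$ according to which coordinates each component uses. It then sorts the components by a short sequence of martingale decompositions, each taken in a different order.

**Corollary 3.** *If the baseline sets of any scheme have no co-matching of size $k+1$, then $\kappa\le\exp(45\,k!\,\Lambda)$.*

## 5 Applications in RL and probabilistic modeling

**Factored actions and multi-agent RL.** For $w$ simultaneous actions, the maximal scheme gives the counterfactual baseline of Foerster et al. (2018) and the marginalized baseline of Wu et al. (2018). Wu et al. derive optimal baselines assuming orthogonal score vectors, and Kuba et al. (2021) analyze each agent's own parameter block. With disjoint blocks, every scheme has $\mathbb E|G|^2\le4I$. With shared parameters, Theorem 1 shows that the worst case is of order $wI$. The sequential advantages in the decomposition of Kuba et al. avoid this loss.

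**Better node-wise estimators.** In all our lower-bound examples, both $s_v^2$ and $s_vA_v$ are functions of $X_{B_v}$. The first fact means that the value baseline is already the optimal baseline of Weber et al. (2019, Appendix B.1). The second means that summing exactly over the value of $v$, as in local expectation gradients (Titsias & Lázaro-Gredilla, 2015), changes nothing. Neither refinement escapes the lower bounds.

**Sequential models.** Pan et al. (2026) give a different sequential estimator that, with exact value and advantage functions, is never worse than REINFORCE. Zhao et al. (2026) compute optimal corrections to a sequential control variate. Both work with nested conditioning sets, where large co-matchings cannot occur.

**Layered stochastic networks.** With fully connected layers, the sets $\mathrm{An}(v)$ are nested. Lemma 1 then gives $\kappa_{\min}\le16$, while $\kappa_{\max}$ is proportional to the largest layer.

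With local wiring, the boundary matters. Take $m\ge3$ sites, and give node $(\tau,i)$ the parents $(\tau-1,i)$ and $(\tau-1,i+1)$.

- On a segment, $\prec$ is the product order on the points $(-i,\,i+\tau)$. So $d\le2$ and $\kappa_{\min}\le36$ at every size.
- On a ring, each node in layer $m-2$ descends from all but one node of layer $0$. So $\kappa_{\min}\ge(m+1)/16$ once that layer is present.

These are worst cases over all models with the given wiring.

## 6 A worked example

The bad model on a standard example uses the Hamming-code strategy for Ebert's hat puzzle (Ebert et al., 2003). In that puzzle, players who see every hat but their own arrange to make all their mistakes on the same rare event. Here the critics concentrate their gradient terms in the same way.

Let $m=2^r-1\ge3$, and index the pairs $(t_i,v_i)$ by the nonzero vectors $i\in\mathbb F_2^r$. Node $t_i$ draws a fair bit $x_i$. Put

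$$z=\sum_i x_i\,i\in\mathbb F_2^r,\qquad \sigma_i=\mathbf 1\{z\in\{0,i\}\}.$$

The vector $z$ is uniform. Flipping $x_i$ adds $i$ to $z$, so $\sigma_i$ depends only on the other bits, which are ancestors of $v_i$.

Node $v_i$ draws a sign $\varepsilon_i$ with $\Pr(\varepsilon_i=1)=(1+\theta\sigma_i)/2$. We work at $\theta=0$, where its score is $s_i=\sigma_i\varepsilon_i$. All other nodes are constant. The cost is $L=\varepsilon_z$ if $z\ne0$, and $L=1$ if $z=0$.

Given the bits other than $x_i$, the events $z=0$ and $z=i$ each have probability $\sigma_i/2$. The minimal critic at $v_i$ is therefore $\sigma_i(1+\varepsilon_i)/2$, and the baseline is $\sigma_i/2$. Hence

$$G=\frac12\sum_i\sigma_i=\begin{cases}m/2,&z=0,\\[2pt] 1/2,&z\ne0.\end{cases}$$

| Second moment | REINFORCE | Exact critics | Ratio |
|---|---|---|---|
| One term | $\frac{2}{m+1}$ | $\frac{1}{2(m+1)}$ | $\frac14$ |
| Full estimator | $\frac{2m}{m+1}$ | $\frac m4$ | $\frac{m+1}{8}$ |

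Every term improves by a factor of four. Yet the variance of the sum rises from less than $2$ to more than $m/4-1$.

## 7 Conclusion

Whether node-by-node variance reduction is safe depends on the shape of the graph. Maximal baselines can lose a factor proportional to the width. Minimal critics can lose a polynomial factor only when the graph has large standard examples. Conditioning along one topological order loses at most a constant.

One gap remains. We have bounded $\kappa_{\min}$ by a function of $k$ alone for planar cover graphs and for each fixed treewidth, but in general only by $n^{o(1)}$. We do not know whether the dependence on $n$ can be removed from Theorems 2 and 3.

## A Proofs

### A.1 Reduction to independent noise

Fix $\theta$ and write $X_v=\phi_v(X_{\mathrm{An}(v)},U_v)$ with independent uniform $U_v$. If $B$ is ancestral, then $X_B$ is a function of $U_B$, and $X$ is a function of $(X_B,U_{V\setminus B})$. So $P_BL$ is a function of $X_B$, and it equals $\mathbb E[L\mid X_B]$. Thus $A_v=\Delta_vL$, where $\Delta_v=P_{C_v}-P_{B_v}$.

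We use the Hoeffding decomposition $f=\sum_S f_S$ of a square-integrable function of independent variables. The components are orthogonal, $f_S$ depends only on $U_S$, and integrating out any one coordinate in $S$ annihilates $f_S$. In particular,

$$P_Wf=\sum_{S\subseteq W}f_S,\qquad P_WP_{W'}=P_{W\cap W'}.$$

**Proof of Lemma 1.** We may take $\theta$ scalar and sum over its coordinates at the end. All sums over $v$ range over $\Gamma$.

The function $\Delta_vf$ is the sum of the $f_S$ with $v\in S\subseteq C_v$. For fixed $S$, any two distinct nodes $u,v$ satisfying this condition have $u\in B_v$. So there are at most $\omega$ of them, and

$$\sum_v\|\Delta_vf\|_2^2\le\omega\|f\|_2^2. \tag{1}$$

Let $\|h\|_2=1$. Since $s_vA_v$ depends only on $U_{C_v}$, Cauchy–Schwarz gives

$$\mathbb E\Big[h\sum_v s_vA_v\Big]\le\Big(\sum_v\mathbb Es_v^2\Big)^{1/2}\Big(\sum_v\mathbb E\big[A_v^2(P_{C_v}h)^2\big]\Big)^{1/2}. \tag{2}$$

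Split $P_{C_v}h=\Delta_vh+P_{B_v}h$. For the first part, $|A_v|\le2$ and (1) give $\sum_v\mathbb E[A_v^2(\Delta_vh)^2]\le4\omega$.

For the second part we localize the cost, as in the theory of Carleson measures on product domains (Chang & Fefferman, 1980). For $\lambda>0$, let $E_v=\{(P_{B_v}h)^2>\lambda\}$ and $\Omega_\lambda=\bigcup_vE_v$. The indicator of $E_v$ depends only on $U_{B_v}$, so multiplication by it commutes with $\Delta_v$. Since $E_v\subseteq\Omega_\lambda$,

$$\mathbf 1_{E_v}A_v=\Delta_v(\mathbf 1_{E_v}\mathbf 1_{\Omega_\lambda}L)=\mathbf 1_{E_v}\Delta_v(\mathbf 1_{\Omega_\lambda}L).$$

By (1) and $|L|\le1$, we get $\sum_v\mathbb E[A_v^2\mathbf 1_{E_v}]\le\omega\Pr(\Omega_\lambda)$. Integrating over $\lambda$ yields

$$\sum_v\mathbb E\big[A_v^2(P_{B_v}h)^2\big]\le\omega\,\mathbb E\max_v(P_{B_v}h)^2\le\omega D^2 .$$

By the triangle inequality, the last factor in (2) is at most $\sqrt\omega\,(2+D)$. Taking the supremum over $h$ finishes the proof. ∎

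### A.2 Proof of the maximal inequality

Let $p=\log n\ge2$. Consider a game in which we learn about a hidden set $S\subseteq T$ through two kinds of query.

- An **order query** specifies a linearly ordered subset $Z\subseteq T$. The answer is the last element of $S\cap Z$, or "empty". Its price is $p$.
- A **choice query** is any function of $S$ with at most $r$ values. Its price is $r$.

A *strategy* is a finite decision tree of queries. Its price is the largest product of prices along a path. An order query can have many possible answers and still be cheap.

**Lemma 2.** *If $|\mathcal W|\le n$ and a strategy of price $c$ determines $\{W\in\mathcal W:S\subseteq W\}$ for every $S$, then $D(\mathcal W)^2\le e^2c$.*

*Proof.* Define random vectors in $\mathbb R^{\mathcal W}$ by $F_S=f_S\cdot(\mathbf 1\{S\subseteq W\})_{W\in\mathcal W}$. For a vertex $\alpha$ of the tree, let $F^\alpha$ be the sum of $F_S$ over the sets $S$ that reach $\alpha$. At the root, $F^\alpha=(P_Wf)_{W\in\mathcal W}$. Writing $|\cdot|_p$ for the $\ell_p$ norm, we claim that

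$$\mathbb E|F^\alpha|_p^2\le\mathrm{price}(\alpha)\sum_{\beta\text{ child of }\alpha}\mathbb E|F^\beta|_p^2. \tag{3}$$

For a choice query, this follows from the triangle inequality and Cauchy–Schwarz.

For an order query on $z_1<\dots<z_m$, let $\mathcal F_i$ be generated by $U_{T\setminus Z}$ and $U_{z_1},\dots,U_{z_i}$. The child "empty" contributes an $\mathcal F_0$-measurable vector. Every set reaching the child $z_i$ contains $z_i$ and no later element of $Z$. That child's vector is therefore $\mathcal F_i$-measurable, with conditional mean zero given $\mathcal F_{i-1}$.

For $p\ge2$, a fixed vector $x$ and a centered random vector $\xi$, the smoothness of $\ell_p$ gives

$$\mathbb E|x+\xi|_p^2\le|x|_p^2+(p-1)\,\mathbb E|\xi|_p^2$$

(see Dümbgen et al., 2010). Applying this conditionally for $i=1,\dots,m$ proves (3).

All sets reaching a leaf $\alpha$ have the same indicator vector. By orthogonality of the $f_S$,

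$$\mathbb E|F^\alpha|_p^2\le n^{2/p}\sum_{S\text{ reaching }\alpha}\|f_S\|_2^2 .$$

Now iterate (3) from the root, and use $|\cdot|_\infty\le|\cdot|_p$ and $n^{2/p}=e^2$. ∎

It remains to build a cheap strategy. Call a pair $(Z,\mathcal W)$, with $Z\subseteq T$ and $|\mathcal W|\le n$, *$k$-bounded* if $\mathcal W$ has no co-matching of size $k+1$ with all its elements in $Z$.

In that case every $Y\subseteq Z$ has a *basis*: a subset of size at most $k$ that is contained in exactly the same members of $\mathcal W$ as $Y$. To see this, take a minimal subset contained in the same members. For each of its elements, some member of $\mathcal W$ omits that element and contains the others. This is a co-matching, so the subset has size at most $k$.

Let $c_k\ge1$ be the least price that suffices, for every $k$-bounded pair, to determine $\{W\in\mathcal W:S\cap Z\subseteq W\}$. We have $c_0=1$, because in a $0$-bounded pair every $W$ contains $Z$.

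**Lemma 3.** *Suppose $|T|\le n$ and $k\ge1$. Put $\rho=e^\Lambda$, $J=\lfloor(\log n)/\Lambda\rfloor+1$ and $R=\lceil k\rho\log n\rceil$. Then*

$$c_k\le p^J\,(JR+1)^k\,c_{k-1}^{\,k}.$$

Combining small bases with random sampling is in the spirit of Clarkson (1995). Extending a standard example by one pair is a familiar induction in order theory; see for instance Hodor et al. (2026).

*Proof.* Fix a $k$-bounded pair $(Z,\mathcal W)$.

**Step 1: shrink the undecided sets.** Start with $Z_0=Z$ and $\mathcal W_0=\mathcal W$. Write $\mathcal W_j(a)$ for the members of $\mathcal W_j$ that contain $a$.

In round $j$, stop if $\mathcal W_j$ is empty. Otherwise, order $Z_j$ by decreasing $|\mathcal W_j(a)|$ and make an order query. Stop if the answer is "empty".

If the answer is $t_j$, call $a\in Z_j$ a *candidate* when $|\mathcal W_j(a)|\ge|\mathcal W_j(t_j)|$. Every element of $S\cap Z_j$ is a candidate. Call a candidate *near* if

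$$|\mathcal W_j(t_j)\setminus\mathcal W_j(a)|\le\frac{|\mathcal W_j|}{k\rho},$$

and *far* otherwise. Let $Z_{j+1}$ be the set of near candidates, and put

$$\mathcal W_{j+1}=\{W\in\mathcal W_j(t_j):Z_{j+1}\not\subseteq W\}.$$

Each member of $\mathcal W_{j+1}$ omits an element of a fixed basis of $Z_{j+1}$. That basis has at most $k$ elements, all near, so $|\mathcal W_{j+1}|\le|\mathcal W_j|/\rho$. Since $\rho^J>n$, we make at most $J$ order queries.

By induction on $j$, every $W\in\mathcal W$ containing $t_0,\dots,t_{j-1}$ either belongs to $\mathcal W_j$ or contains $Z_j$. Let $q$ be the round in which we stop, and let $\mathcal W'$ consist of the members of $\mathcal W$ containing $t_0,\dots,t_{q-1}$. Either $\mathcal W_q$ or $S\cap Z_q$ is empty, so

$$S\cap Z_q\subseteq W\quad\text{for every }W\in\mathcal W'. \tag{4}$$

**Step 2: cover the far candidates.** If $a$ is a far candidate in round $j$, then

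$$|\mathcal W_j(a)\setminus\mathcal W_j(t_j)|\ \ge\ |\mathcal W_j(t_j)\setminus\mathcal W_j(a)|\ >\ \frac{|\mathcal W_j|}{k\rho}.$$

So $R$ independent uniform members of $\mathcal W_j\setminus\mathcal W_j(t_j)$ all omit $a$ with probability less than $e^{-R/(k\rho)}\le1/n$. By a union bound, some collection of at most $R$ sets, none containing $t_j$, covers all the far candidates of round $j$.

Fix such a collection for each round, and call the intersections of its sets with $Z$ *cells*. There are at most $JR$ cells, and they depend only on the answers received. Every element of $(S\cap Z)\setminus Z_q$ was a far candidate in some round, so it lies in a cell.

For each cell $Y$, the pair $(Y,\mathcal W')$ is $(k-1)$-bounded. Indeed, write $Y=Z\cap W^*$ with $t_j\notin W^*$. Every member of $\mathcal W'$ contains $t_j$, and $W^*$ contains $Y$. Adding the pair $(t_j,W^*)$ to a co-matching of size $k$ in $(Y,\mathcal W')$ would therefore give one of size $k+1$ in $(Z,\mathcal W)$.

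**Step 3: recurse on at most $k$ cells.** Let $S_0$ be a basis of $S\cap Z$, selected by a fixed rule. Use one choice query to name at most $k$ cells covering $S_0\setminus Z_q$. It has at most $(JR+1)^k$ answers. For each named cell $Y$, pay $c_{k-1}$ to determine which members of $\mathcal W'$ contain $S\cap Y$.

A set $W\in\mathcal W$ contains $S\cap Z$ if and only if it belongs to $\mathcal W'$ and contains $S\cap Y$ for every named cell $Y$. Necessity is immediate. For sufficiency, such a set contains $S_0$ by (4) and the choice of cells, and $S_0$ is a basis. Multiplying the prices proves the lemma. ∎

**Proof of Theorem 3.** For $n\ge16$ we have $1\le\log\log n\le\Lambda$. Hence

$$J\log p\le2\Lambda,\qquad JR+1\le5k\rho\log^2n\le5ke^{3\Lambda}\le e^{5k\Lambda}.$$

Lemma 3 gives $\log c_k\le k\log c_{k-1}+7k^2\Lambda$. Dividing by $k!$ and summing,

$$\log c_k\le7\,k!\,\Lambda\sum_{j\ge1}\frac{j^2}{j!}=14e\,k!\,\Lambda\le39\,k!\,\Lambda .$$

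Apply Lemma 2 to the strategy for $Z=T$. ∎

**Proof of Corollary 3.** A set of nodes counted by $\omega$ forms a co-matching with its own baseline sets, since $v\notin B_v$. Thus $\omega\le k$. As $D\ge1$, Lemma 1 and Theorem 3 give $\kappa\le9kD^2\le\exp(45\,k!\,\Lambda)$. ∎

### A.3 Proofs of results for the three schemes

**Proof of Theorem 1.** In the sequential scheme, the baseline sets are nested and $\omega=1$. Lemma 1 with $D\le2$ gives $\kappa_{\mathrm{seq}}\le16$.

For the maximal scheme, use Dilworth's theorem to partition $V$ into $w$ chains. If $u\prec v$, then $B_u\subseteq B_v$ and $v\notin B_u$. So each chain $\Gamma$ has $\omega=1$ and $D\le2$. Writing $I_\Gamma=\sum_{v\in\Gamma}\mathbb E|s_v|^2$, Lemma 1 gives

$$\|G\|_2\le\sum_\Gamma4\sqrt{I_\Gamma}\le4\sqrt{wI}.$$

For the lower bound we may assume $w\ge3$, since $\kappa\ge1$. Put independent bits $x_1,\dots,x_w$ on pairwise incomparable nodes, with $\Pr(x_i=1)=(1+\theta)/2$, and make all other nodes constant. At $\theta=0$ we have $s_i=2x_i-1$ and $I=w$.

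Let $N=\sum_ix_i$ and $L=\ell(N)$, where $\ell(j)=1$ for $j\equiv0,1\pmod4$ and $\ell(j)=-1$ otherwise. Each baseline set contains all the other bits, so $s_iA_i=\frac12(L|_{x_i=1}-L|_{x_i=0})$. Summing,

$$G=\frac N2\big(\ell(N)-\ell(N-1)\big)+\frac{w-N}2\big(\ell(N+1)-\ell(N)\big).$$

Thus $|G|=N$ when $N$ is even, and $|G|=w-N$ when $N$ is odd. The parity of $N$ is independent of any two bits, and $w-N$ has the same law as $N$. Hence $\mathbb EG^2=\mathbb EN^2=w(w+1)/4$. ∎

**Proof of Theorem 2.** *Lower bound.* For $k\le2$, use $\kappa\ge1$. Otherwise, take the largest $m=2^r-1\le k$, so that $m+1>(k+1)/2$. The model of Section 6 gives $\kappa_{\min}\ge(m+1)/8$.

*Bound by dimension.* Acyclicity gives $\omega=1$. Take $d$ topological orders whose intersection is $\prec$. Then $\mathrm{An}(v)$ is the intersection of the $d$ prefixes preceding $v$, so $P_{\mathrm{An}(v)}$ is a product of $d$ prefix projections.

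Let $M_i$ be Doob's maximal operator for the $i$th order. By positivity of conditional expectation, $\max_v|P_{\mathrm{An}(v)}f|\le M_1\cdots M_df$, as in Cairoli's argument. So $D\le2^d$, and Lemma 1 applies.

*Bound by $k$.* By Corollary 3, it suffices to check that a co-matching of size $m\ge2$ among the sets $\mathrm{An}(v)$ is a standard example. Suppose $t_j\prec v_i$ exactly when $i\ne j$.

For $i\ne j$, either $t_j\preceq t_i$ or $v_i\preceq v_j$ would imply $t_j\prec v_j$. So the $t_i$ are distinct and pairwise incomparable, as are the $v_i$. Finally, $v_i\preceq t_j$ would give $t_l\prec t_j$ for any $l\ne i$, which is impossible. ∎

**Proof of Corollary 1.** If the class contains the standard example of order $\lfloor n/2\rfloor$, its worst inflation factor lies between $n/32$ and $4n$. If it omits the standard example of order $m$, then every member has $k<m$, and Theorem 2 gives $\kappa_{\min}\le\exp(O(\Lambda))=n^{o(1)}$. ∎

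**Proof of Property 1.** Take roots $t_1,\dots,t_k$, and one node $v_H$ for each $H\subseteq\{1,\dots,k\}$, with parents $\{t_i:i\in H\}$. Only roots have descendants, so the standard example number is at most $k$. The sets $H$ of size $k-1$ show that it equals $k$.

The roots draw fair bits $x_i$. Put $\chi_H=\prod_{i\in H}x_i$. Node $v_H$ draws a sign $\varepsilon_H$ with $\Pr(\varepsilon_H=1)=(1+\theta\,4^{|H|}\chi_H)/2$, and the cost is $L=\varepsilon_{\{i:\,x_i=1\}}$. At $\theta=0$,

$$s_{v_H}=4^{|H|}\chi_H\varepsilon_H,\qquad A_{v_H}=2^{|H|-k}\chi_H\varepsilon_H,\qquad I=\sum_H8^{|H|}=9^k .$$

With probability $2^{-k}$ all bits equal $1$, and then $G=2^{-k}9^k$. Therefore $\mathbb EG^2/I\ge(9/8)^k$. ∎
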